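\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amssymb,mathtools,url}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{fact}{Fact}
\newtheorem{note}{Note}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\facts}{\mathcal{F}}
\newcommand{\actions}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sI}{s_{\mathcal{I}}}
\newcommand{\dom}{\mathtt{dom}}
\newcommand{\escape}{\mathtt{escape}}
\newcommand{\remain}{\mathtt{remain}}
\newcommand{\succs}{\mathtt{succs}}
\newcommand{\sign}{\mathtt{sign}}
\newcommand{\leaves}{\mathtt{leaves}}
\newcommand{\can}{\mathtt{can}}
\newcommand{\typ}{\mathtt{type}}
\newcommand{\nest}{\mathtt{nest}}
\newcommand{\splitter}{\mathtt{split}}
\newcommand{\build}{\mathtt{build}}
\newcommand{\profile}{\mathtt{profile}}
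\newcommand{\exc}{\mathtt{exc}}
\newcommand{\mk}{\mathtt{mark}}
\newcommand{\numb}{\mathtt{num}}
\newcommand{\word}{\mathtt{word}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\qp}{\mathrm{qp}}
\newcommand{\prf}{\textit{Proof.} }
\newcommand{\eop}{\hfill$\square$}

\begin{document}

\begin{frontmatter}

\title{Policy Symmetries in Non-Deterministic Planning: Canonical Forms,
Pruning, and Hypergraph Isomorphism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Planners exploit symmetry by giving each state a canonical form. A planner
that searches over policies needs canonical forms for whole sets of states.
We show that a set of $m$ states over $n$ facts can be canonized, under any
permutation group on the facts given by generators, in deterministic time
$m^{10}\cdot 2^{\mathrm{polylog}\,n}$. The best previous bounds we know of
are $(n+m)^{\mathrm{polylog}\,n}$ and $2^{O(n)}$. Since a set of states is
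a hypergraph, this answers a question of Babai: hypergraph isomorphism can
be tested in time quasi-polynomial in the number of vertices and polynomial
in the number of edges. For the policies generated by the AND$^*$ algorithm
for fully-observable non-deterministic (FOND) planning, the dependence on
$m$ becomes linear, under symmetries of the task that fix the initial state.
The resulting pruning keeps AND$^*$ sound and complete. It also preserves
minimum policy size, under the conditions on the evaluation function that
domain-escape pruning already uses. Our algorithms call Babai's string
canonization as a subroutine.
\end{abstract}

\begin{keyword}
FOND Planning \sep Symmetries \sep Pruning \sep Canonical Forms \sep
Hypergraph Isomorphism
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:int}

Planning tasks often contain interchangeable objects. A planner that does
not notice this solves the same subproblem once for every way of naming
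them. The repetition is especially costly under uncertainty, where a
candidate plan describes many possible futures and each renaming produces
another copy of all of them.

In fully-observable non-deterministic (FOND) planning, an action may have
several outcomes, and a solution is a policy that handles each of them.
FOND planners have been built on symbolic fixpoints \citep{cimatti}, on
repeated classical planning \citep{muise}, and on antichains of states
\citep{aminof}. We study the approach of AND$^*$ \citep{mp23}, a best-first
search whose nodes are incomplete policies.

\citet{mp26} ask how much of this search can be pruned by treating policies
as equivalent, without giving up its guarantees. They prove that two
policies may be merged when they map the same states and leave the same
states open. They also apply state symmetries \citep{pochter,winterer}, by
canonizing each open state with a method of \citet{jefferson}. This
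symmetric pruning works well in their experiments, but it guarantees
neither optimality nor, without a second search, completeness. One
difficulty is that different states are canonized by different symmetries.
To merge policies safely, we want \emph{one} symmetry that carries all the
states of the first policy to those of the second.

A state is a set of facts, so a set of $m$ states over $n$ facts is a
hypergraph with $n$ vertices and $m$ edges. What we need is thus a
canonical form for hypergraphs. Policies can be exponentially larger than
their tasks, so the dependence on $m$ matters most. \citet{luks99} tests
hypergraph isomorphism in time $2^{O(n)}$, and \citet{sw} obtain canonical
forms within that bound. Building on the graph isomorphism algorithm of
\citet{babai16}, \citet{neuen} and \citet{wiebking} reach
$(n+m)^{\mathrm{polylog}\,n}$, the latter with canonical forms. When
$m=2^{\sqrt n}$, for instance, none of these bounds is polynomial in $m$.
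\citet{babai18} asked whether the time can be quasi-polynomial in $n$ and
polynomial in $m$. To our knowledge, the question has remained open.

Our main result (Theorem~\ref{thm:main}) answers it. We compute a canonical
image and the stabilizer of any hypergraph, under any given permutation
group on its vertices, in time $m^{10}\cdot 2^{\mathrm{polylog}\,n}$. Graphs
are a special case, so making the second factor polynomial would put graph
isomorphism in P. The result applies to sets of states, to policies, and to
policies over partial states.

We use two procedures. The first, \emph{the canonizer}, handles a set that
has been arranged into nested sets with few elements each. It builds on
dynamic programming over cosets \citep{luks99} and on the bottom-up
canonization of nested objects of \citet{sw}. For a policy generated by
AND$^*$, the transitions of the task supply such an arrangement. For
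symmetries that fix the initial state, we obtain in this way a signature
whose cost is linear in the size of the policy and quasi-polynomial in the
size of the task. Pruning with it has all the guarantees of domain-escape
pruning (Theorems~\ref{thm:rooted} and~\ref{thm:and}).

The second procedure, \emph{the nester}, finds an arrangement for an
arbitrary set, and is our main technical contribution. Orbits and small
primitive groups are treated in the manner of \citet{luks82} and
\citet{miller}. For large groups, we examine where pairs of states agree.
If some pair has an intermediate amount of agreement, an inequality for
designs \citep{rw} lets us shrink the group. The cost of doing so is
\emph{added} to the running time, whereas guessing a state in order to
break the symmetry would multiply the running time by $m$ at every level of
the recursion. If no such pair exists, every state is identified by a few
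of its parts, and we arrange the states by those parts.

The work is theoretical. Both procedures depend on the string canonization
of \citet{babai19}, and we make no claim about their speed in practice.

\subsection{Outline}

\begin{itemize}
\item Section~\ref{sec:bkg} gives the \textbf{background} and states the
published results that we use;
\item Section~\ref{sec:can} presents \textbf{the canonizer};
\item Section~\ref{sec:prune} derives \textbf{symmetric domain-escape
pruning} for AND$^*$;
\item Section~\ref{sec:nest} presents \textbf{the nester} and proves the
main result, and Section~\ref{sec:end} concludes.
\end{itemize}
The appendix lists the main symbols.

\section{Background on FOND Planning and Canonical Forms}
\label{sec:bkg}

We follow the planning notation of \citet{mp26}. A task $\Pi$, of size
$|\Pi|$, has facts $\facts$, actions $\actions$, an initial state $\sI$, and
a set of goal facts. A state is a truth valuation of $\facts$. An action has
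a precondition and a list of possible effects, each of which deletes and
adds facts. Applying $a$ in $s$ yields one of the states in $\succs(s,a)$.

A \emph{policy} $\pi$ assigns applicable actions to a set $\dom(\pi)$ of
non-goal states. Its size is $|\dom(\pi)|$. The set $\escape(\pi)$ holds the
outcomes of these actions that lie outside $\dom(\pi)$. The set
$\remain(\pi)$ holds the unmapped non-goal states of
$\escape(\pi)\cup\{\sI\}$. A policy is \emph{proper} if from each of its
mapped states some trajectory that follows it reaches $\escape(\pi)$.
Subsets of proper policies are proper. A \emph{solution} is a proper policy
with $\remain(\pi)=\emptyset$.

A \emph{structural symmetry} permutes the facts and the actions while
preserving the goal, the preconditions, and the delete and add sets of the
effects. It maps transitions to transitions and goal states to goal states.

\paragraph{Example}
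Consider a task with one fact per state. The only action at $\sI$ leads
non-deterministically to $u_1$ or $u_2$. For $i,j\in\{1,2\}$, deterministic
actions lead from $u_i$ to $x_{ij}$, from $x_{ij}$ to $v_j$, and from $v_j$
to the goal. Exchanging the two values of $j$ is a structural symmetry. Take
the policies with domain $\{\sI,u_1,u_2\}$ and escape sets
$\{x_{11},x_{21}\}$ and $\{x_{11},x_{22}\}$. They become indistinguishable
if each escape state is canonized separately. However, the first extends to
a solution of size six, while every solution that extends the second has
size at least seven.

\subsection{Policy-Space Search}

AND$^*$ keeps a queue of policies, which initially holds the empty policy.
It repeatedly removes a policy $\pi$ with least $f(\pi)$, for a given
evaluation function $f$.

If $\remain(\pi)=\emptyset$, it tries to return a solution with the same
domain as $\pi$. It does so with the \emph{concretizer} of \citet{mp26},
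which finds a proper policy with domain $\dom(\pi)$ and escape set inside
$\escape(\pi)$ whenever one exists.

If nothing is returned, AND$^*$ computes a signature $\sign(\pi)$ and
discards $\pi$ if that signature was seen before. Otherwise it
\emph{expands} $\pi$: it selects a state $s\in\remain(\pi)$, if there is one,
and inserts $\pi\cup\{s\mapsto a\}$ for every action $a$ applicable in $s$.
It reports failure when the queue is empty. \emph{Domain-escape pruning} is
the choice $\sign(\pi)=\langle\dom(\pi),\escape(\pi)\rangle$.

\subsection{Words, Nests, and Labeling Cosets}

Fix a set $V$ of $n\ge2$ points, and let $[n]=\{1,\dots,n\}$. Logarithms are
binary. We write $\qp(n)$ for a bound of the form $2^{O(\log^c n)}$, with $c$
an absolute constant. Groups are given by polynomially many generators.

Suppose that a group $G\le\Sym(V)$ acts on a class of objects. A
\emph{canonical image} function maps each object into its own $G$-orbit and
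is constant on every orbit. We write $\Aut(X)$ for the stabilizer of an
object $X$ in $\Sym(V)$.

A \emph{word} is a partial function from $V$ to the natural numbers, with
values of $n^{O(1)}$ bits. A subset of $V$, such as a state, is viewed as a
total word with values $0$ and $1$. A bijection $g$ with domain $V$ acts on
words by $gp=p\circ g^{-1}$. For a set $H$ of words, $H|_B$ is the set of
their restrictions to $B$, and $H[p]$ is the set of those that extend $p$.

\begin{definition}
A \emph{nest} is a word or a finite, possibly empty, set of nests. Words are
treated as atoms. The set of words that occur in a nest $X$, at any depth,
is $\leaves(X)$.
\end{definition}

Bijections act on nests elementwise. We store a nest as a directed acyclic
graph (DAG), so that subnests can be shared. The nest
$X[y\mapsto\varphi(y)]$ is obtained from $X$ by replacing each leaf $y$ with
the nest $\varphi(y)$.

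Following \citet{bl} and \citet{sw}, a \emph{labeling coset} is a set
$\Lambda=\Gamma\lambda$, where $\lambda\colon V\to[n]$ is a bijection and
$\Gamma\le\Sym([n])$. A permutation $g\in\Sym(V)$ acts on it by
$g\cdot\Lambda=\Lambda g^{-1}$. The cosets $\Lambda$ and $g\cdot\Lambda$ have
the same group $\Gamma$, and $\Aut(\Lambda)=\lambda^{-1}\Gamma\lambda$.

A procedure is \emph{equivariant} if its output does not depend on how the
inputs are represented, and applying any $g\in\Sym(V)$ to all inputs applies
$g$ to the output.

\subsection{Results We Rely On}

Orbits, group orders, point stabilizers, and the finest invariant partition
that joins two given points can be computed in polynomial time
\citep{seress}. So can a generating set of $\Gamma\le\Sym([n])$ that depends
only on $\Gamma$. For all $i<j$, take the lexicographically least element
that fixes $1,\dots,i-1$ and sends $i$ to $j$, if one exists. We always pass
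to these generators before running an algorithm on a group with an ordered
domain.

\begin{fact}[\citealp{babai16,babai19}]\label{fact:babai}
Given $\Delta\le\Sym([N])$ and a string $x$ indexed by $[N]$, one can compute
in time $\qp(N)$ a canonical image $x^*$ of $x$ under $\Delta$, together with
the coset $\{\delta\in\Delta:\delta x=x^*\}$.
\end{fact}

\begin{fact}[\citealp{cameron,maroti}]\label{fact:maroti}
Let $P$ be a primitive group of degree $\ell$. Then
$|P|\le\ell^{1+\log\ell}$, or $P$ is one of four Mathieu groups, or the
following holds for some $b,d,r$ with $1\le r\le b/2$. The points can be
identified with the $d$-tuples of $r$-subsets of $[b]$ so that
$(A_b)^d\le P\le S_b\wr S_d$, in the product action.
\end{fact}

\begin{fact}[\citealp{gottlieb}]\label{fact:rank}
If $\theta\le k\le b-\theta$, the inclusion matrix of the $\theta$-subsets
against the $k$-subsets of a $b$-set has rank $\binom b\theta$ over the reals.
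\end{fact}

Fact~\ref{fact:maroti} rests on the classification of finite simple groups.

\section{Canonical Forms of Nests}
\label{sec:can}

\subsection{The Canonizer}

The canonizer receives a labeling coset $\Lambda$, with group $\Gamma$, and a
nest $Y$. It returns a labeling coset $\can(\Lambda,Y)\subseteq\Lambda$ and a
tuple $\typ(\Lambda,Y)$. Types are compared lexicographically. The definition
is recursive in the height of $Y$, where words have height zero and sets have
positive height. It is justified by the induction in Lemma~\ref{lem:can}.

Suppose that $Y$ is a word. Choose $\lambda\in\Lambda$ and view $\lambda Y$ as
a string, with an extra letter for undefined positions. Let $Y^*$ be its
canonical image under $\Gamma$. The type is $(0,Y^*)$, and the coset is
$\{\lambda'\in\Lambda:\lambda'Y=Y^*\}$. The empty set has type $(1)$ and coset
$\Lambda$.

Now suppose that $Y$ is a set with $k\ge1$ elements. A \emph{layout} of $Y$
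consists of a labeling $\lambda\in\Lambda$, a list $Y_1,\dots,Y_k$ of the
elements in non-decreasing order of type, and labelings
$\lambda_i\in\can(\Lambda,Y_i)$. The \emph{string} of the layout is the
indicator of
\[
\{(\lambda(v),\,i,\,\lambda_i(v)) : v\in V,\ i\in[k]\}
\subseteq[n]\times[k]\times[n].
\]
Let $\Gamma_i$ be the group of $\can(\Lambda,Y_i)$. Let $\Delta$ consist of
the maps
\[
(a,i,c)\mapsto(\gamma(a),\,\tau(i),\,\gamma_i(c)),
\]
where $\gamma\in\Gamma$, each $\gamma_i\in\Gamma_i$, and $\tau\in\Sym([k])$
preserves the list of types. We take any layout and compute the canonical
image $x^*$ of its string under $\Delta$. The type of $Y$ consists of its
height, the list of types, and $x^*$. The coset $\can(\Lambda,Y)$ is the set
of labelings $\lambda$ that occur in a layout with string $x^*$.

\subsection{Theoretical Properties}

\begin{lemma}\label{lem:can}
The canonizer is well defined and has the following properties.
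\begin{enumerate}
\item[(a)] For $g\in\Sym(V)$, we have $\typ(g\cdot\Lambda,gY)=\typ(\Lambda,Y)$
and $\can(g\cdot\Lambda,gY)=g\cdot\can(\Lambda,Y)$.
\item[(b)] There is a nest $Y^*$ over $[n]$, determined by $\Gamma$ and
$\typ(\Lambda,Y)$, such that
$\can(\Lambda,Y)=\{\lambda\in\Lambda:\lambda Y=Y^*\}\ne\emptyset$.
\end{enumerate}
In particular, $\Aut(\can(\Lambda,Y))=\Aut(\Lambda)\cap\Aut(Y)$.
\end{lemma}

\prf We use induction on the height. For words and for the empty set, the
claims follow from the definition. Let $Y$ be a non-empty set.

By (b) for its elements, $\Gamma_i$ is the stabilizer of $Y_i^*$ in $\Gamma$,
so it is determined by $\Gamma$ and the type of $Y_i$. Hence $\Delta$ is a
group, and it depends only on $\Gamma$ and the list of types. Applying
$(\gamma,\tau,(\gamma_i)_i)$ to the string of a layout gives the string of
another layout. That layout uses $\gamma\lambda$, and it places $Y_i$ at
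position $\tau(i)$ with the labeling $\gamma_i\lambda_i$. Every layout arises
in this way. The strings of the layouts thus form one $\Delta$-orbit, and
$x^*$ is well defined.

The layouts for $(g\cdot\Lambda,gY)$ are exactly the triples
$(\lambda g^{-1},(gY_i)_i,(\lambda_ig^{-1})_i)$ obtained from the layouts for
$(\Lambda,Y)$. Corresponding layouts have equal strings, which proves (a).

The string $x^*$ determines the permutations $\mu_i=\lambda\lambda_i^{-1}$ of
any layout that produces it. Put $Y^*=\{\mu_iY_i^*:i\in[k]\}$. Since
$\lambda_iY_i=Y_i^*$, every $\lambda\in\can(\Lambda,Y)$ satisfies
$\lambda Y=Y^*$. Conversely, fix a layout with string $x^*$, and let
$\lambda'\in\Lambda$ satisfy $\lambda'Y=Y^*$. Then $g=\lambda^{-1}\lambda'$
fixes both $\Lambda$ and $Y$. Therefore
$(\lambda g,(g^{-1}Y_i)_i,(\lambda_ig)_i)$ is a layout of $Y$ with the same
string, and $\lambda'=\lambda g\in\can(\Lambda,Y)$. This proves (b), and the
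last claim follows from (b). \eop

\begin{lemma}\label{lem:cantime}
If a nest is given as a DAG with $N$ nodes and out-degree at most $q$, the
canonizer runs in time $N(\log 2N)^{O(1)}\qp(nq)$.
\end{lemma}

\prf We process the nodes by increasing height. At each height, we first
merge the nodes that denote equal nests, by sorting their sets of children.
Each remaining node requires one use of Fact~\ref{fact:babai}, on at most
$n^2q$ positions. Projecting the returned coset to its first coordinate and
composing with $\lambda$ gives $\can$. We then sort the types of this height
and replace them by their ranks. This preserves all comparisons, because
types are compared by height first. \eop

\begin{theorem}\label{thm:transfer}
Let $G\le\Sym(V)$. Suppose that each set $H$ in a $G$-invariant class of sets
of words is assigned a nest $X(H)$, with $\leaves(X(H))=H$ and $X(gH)=gX(H)$
for all $g\in G$. From a DAG for $X(H)$ with $N$ nodes and out-degree at most
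$q$, we can compute a canonical image of $H$ under $G$, and generators of
$G\cap\Aut(H)$, in time $N(\log 2N)^{O(1)}\qp(nq)$.
\end{theorem}

\prf Fix a bijection $\lambda_0\colon V\to[n]$ and let $\Lambda=\lambda_0G$,
so that $\Aut(\Lambda)=G$. Compute $\Lambda^*=\can(\Lambda,X(H))$. By the two
assumptions, an element of $G$ fixes $X(H)$ if and only if it fixes $H$. So
$\Aut(\Lambda^*)=G\cap\Aut(H)$.

Return $\lambda_0^{-1}\lambda H$ for any $\lambda\in\Lambda^*$. This set lies
in the $G$-orbit of $H$ and does not depend on $\lambda$. Replacing $H$ by
$gH$, with $g\in G$, replaces $\Lambda^*$ by $\Lambda^*g^{-1}$ and leaves the
result unchanged. \eop

\section{Symmetric Domain-Escape Pruning}
\label{sec:prune}

In this section, $G$ is a group of structural symmetries that fix $\sI$. The
stabilizer of $\sI$ in a larger group can be found with
Fact~\ref{fact:babai}. \emph{Symmetric domain-escape pruning} takes
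$\sign(\pi)$ to be a canonical image of the pair
$\langle\dom(\pi),\escape(\pi)\rangle$ under $G$.

Call a pair $\langle D,E\rangle$ of disjoint sets of states \emph{rooted} if
each state of $D\cup E$ ends some trajectory of $\Pi$ that starts at $\sI$ and
whose other states lie in $D$. Every policy generated by AND$^*$ has a rooted
pair, because each newly mapped state is $\sI$ or an earlier escape state.

\subsection{Example}

Suppose that $k$ interchangeable switches must be turned on, each by its own
action, which is applicable while the switch is off. Let $f(\pi)=|\dom(\pi)|$.
Different orders of the switches give different pairs, so domain-escape
pruning expands at least $k!$ policies. If $G$ permutes the switches
arbitrarily, all generated policies of one size have the same signature, and
only $k$ policies are expanded. The two policies in the example of
Section~\ref{sec:bkg}, on the other hand, are kept apart.

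\subsection{Theoretical Properties}

\begin{theorem}\label{thm:rooted}
Let $G$ be a group of structural symmetries that fix $\sI$. A canonical image
under $G$ of a rooted pair with $m\ge1$ states can be computed in time
$m\cdot\qp(|\Pi|)$.
\end{theorem}

\prf Let $V=\facts$. Write each state $s$ as a word $\word(s)$, with values
$0,1$ if $s\in D$ and with values $2,3$ if $s\in E$. Let $d(s)$ be the length
of a shortest trajectory to $s$ of the kind that makes the pair rooted. For
$s\in E$, let $X(s)=\{\word(s)\}$. For $s\in D$, let $X(s)$ contain $\word(s)$
and all $X(s')$ such that $s'\in D\cup E$, $d(s')=d(s)+1$, and
$s'\in\succs(s,a)$ for some applicable action $a$.

The leaves of $X(\sI)$ are the words of all $m$ states. Breadth-first search
builds its DAG, which has $2m$ nodes and out-degree at most $|\Pi|+1$. The
elements of $G$ preserve transitions and fix $\sI$, so they commute with the
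construction. Theorem~\ref{thm:transfer} applies, and $\log m\le|\facts|$.
\eop

\begin{theorem}\label{thm:and}
AND$^*$ with the concretizer and symmetric domain-escape pruning is sound and
complete. It returns a solution of minimum size if $f$ satisfies the
following conditions:
\begin{enumerate}
\item $f(\pi)$ depends only on $\langle\dom(\pi),\escape(\pi)\rangle$;
\item $f(\pi)\le|\dom(\pi_*)|$ for every solution $\pi_*\supseteq\pi$; and
\item $f(\pi)\ge|\dom(\pi)|$ whenever $\remain(\pi)=\emptyset$ and the
concretizer succeeds on $\pi$.
\end{enumerate}
\end{theorem}

These are the properties that \citet{mp26} use for their function
$\Delta_\downarrow$ with the LM-cut heuristic, and the proof adapts theirs.
The function $f$ need not be invariant under $G$.

\prf Only solutions are returned. The search terminates because each
successor maps one more state than its parent.

Let $k$ be the minimum size of a solution. Call $\pi$ \emph{good} if it has
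the same pair as some $\pi'\subseteq\pi_*$, where $\pi_*$ is a solution of
size $k$. The empty policy is good. The elements of $G$ map solutions to
solutions of equal size and commute with $\dom$ and $\escape$. So a policy
with the same signature as a good one is good and has the same size.

Let $\pi$ be good. If $\remain(\pi)=\emptyset$, the concretizer succeeds,
since $\pi'$ is proper. Otherwise the selected state $s$ lies in
$\remain(\pi')\subseteq\dom(\pi_*)$. Adding $s\mapsto\pi_*[s]$ to both $\pi$
and $\pi'$ keeps their pairs equal, so $\pi$ has a good successor.

We claim that the queue holds a good policy until a solution is returned.
This is true initially. Later, consider the good policies of largest size
removed so far, and take the first of them to be removed. Its signature was
new, so it was expanded. Its good successor is larger, and is therefore still
in the queue. This proves completeness.

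Under conditions 1 and 2, good policies have $f$-value at most $k$. So the
policy $\pi$ at which the search returns has $f(\pi)\le k$. By condition 3,
the returned solution has size $|\dom(\pi)|\le k$. \eop

\section{Canonical Forms of Arbitrary Sets of States}
\label{sec:nest}

An arbitrary set of states has no transitions from which to build a nest.
The same holds for the mappings of a policy over partial states. In this
section, we build the nest from the group instead.

The nester $\nest(\Lambda,W,H)$ receives a labeling coset $\Lambda$, a
non-empty \emph{window} $W\subseteq V$, and a non-empty set $H$ of binary
words with domain $W$. It returns a nest whose set of leaves is $H$. Within
one call, we write $w=|W|$ and $m=|H|$. Note that $\log m\le n$.

\subsection{Splitting a Window}

\begin{definition}
A \emph{cover} for $(\Lambda,W)$ is a set $\cB$ of $b$ non-empty subsets of
$W$, called \emph{blocks}, where $3\le b\le n$, such that:
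\begin{enumerate}
\item each block has at most $w/2$ points, and the union of the blocks is
$W$; and
\item for all $U,U'\subseteq\cB$ of equal size, some $g\in\Aut(\Lambda)$
satisfies $g\cB=\cB$ and $gU=U'$.
\end{enumerate}
\end{definition}

The blocks of a cover may overlap. For example, if $W$ is the set of pairs of
six or more interchangeable objects, there is a cover with one block per
object, which holds the pairs that contain it. The next lemma is a form of the
usual reduction through Fact~\ref{fact:maroti}. The way the blocks are found
comes from \citet{bls}.

\begin{lemma}\label{lem:split}
There are a bound $q=n^{O(\log n)}$, with $q\ge n+1$, and an equivariant
procedure $\splitter(\Lambda,W)$ with the following property. If $w\ge2$ and
$\Aut(\Lambda)$ fixes the set $W$, it returns in time $\qp(n)$ a non-empty
collection of one of three kinds:
\begin{enumerate}
\item[(O)] one ordered partition of $W$ with at least two parts;
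\item[(P)] at most $q$ ordered partitions of $W$, all of whose parts have at
most $w/2$ points;
\item[(C)] at most $n$ covers for $(\Lambda,W)$.
\end{enumerate}
\end{lemma}

\prf Write $\Lambda=\Gamma\lambda$ and $W'=\lambda W$. The pair $(\Gamma,W')$
does not depend on the choice of $\lambda$, and it does not change when a
permutation of $V$ is applied to the input. From this pair alone we compute a
$\Gamma$-invariant collection on $W'$, and we return its image under
$\lambda^{-1}$. This makes the procedure equivariant.

If $\Gamma$ has several orbits on $W'$, we order them by their least elements
and obtain (O). Otherwise, we compute an invariant partition $\Omega$ of $W'$
into $\ell\ge2$ parts of equal size on which $\Gamma$ induces a primitive
group $P$.

We now search for covers. For each orbit $\Phi$ of $P$ on $\Omega^2$ and all
$x,y\in\Omega$, form the set
\[
C=\{u\in\Omega:\text{no $z$ has }(u,z)\in\Phi,\ (x,z)\in\Phi,\
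(y,z)\notin\Phi\}.
\]
Compute the $P$-orbit of $C$, giving up if it has more than $\ell$ members.
For each other member $C'$, compute the finest invariant partition of this
orbit that joins $C$ and $C'$. Accept the partition if each class has $b\ge3$
members, these have size at most $\ell/2$ and union $\Omega$, and the
stabilizer of the class induces on it a group of order at least $b!/2$. Such a
group contains $A_b$, so it is transitive on the subsets of each size. The
search takes polynomial time. If it accepts some partition, we take the first
one and replace each subset of $\Omega$ by the union of its parts. The classes
then give (C).

If nothing is accepted, we fix an ordering of $\Omega$ and return its $|P|$
images. To obtain (P), it remains to show that $|P|\le n^{O(\log n)}$. Only the
last case of Fact~\ref{fact:maroti} needs an argument.

Suppose first that $b\ge\max(5,3r)$ in that case. We show that a partition is
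accepted. The pairs of tuples that are disjoint in every coordinate form an
orbit $\Phi$. Choose $x$ and $y$ that differ only in coordinate $j$, with
$y_j\setminus x_j=\{i\}$. The tuples $z$ with $(x,z)\in\Phi$ and
$(y,z)\notin\Phi$ are those that are disjoint from $x$ in every coordinate and
have $i\in z_j$. Since $b\ge3r$, one of them is disjoint from $u$ in every
coordinate if and only if $i\notin u_j$. Thus $C=\{u:i\in u_j\}$.

The orbit of $C$ consists of at most $bd\le\ell$ sets of this form, each of
size $\ell r/b\le\ell/3$. Let $C'$ be another such set for the coordinate $j$.
As $A_b$ is 2-transitive, the finest invariant partition that joins $C$ and
$C'$ groups the sets by coordinate. This partition is accepted.

We may therefore assume that $b<\max(5,3r)$, so $b\le4r$. Then
$\ell=\binom br^d\ge2^{rd}\ge2^{bd/4}$, and
$|P|\le(bd)!\le(4\log\ell)^{4\log\ell}=n^{O(\log n)}$. \eop

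\subsection{Agreement Between Words}

Fix a cover $\cB$ with $b$ blocks. The \emph{agreement set} of $e,e'\in H$ is
$\{B\in\cB:e|_B=e'|_B\}$.

\begin{definition}
The cover is \emph{long} if some integer $\theta$ with $1\le\theta\le b/3$
satisfies $\binom b\theta>m^2$. In that case we take the least such $\theta$
and set $t=2\theta$. Otherwise the cover is \emph{short}, and we set $t=b$. The
cover is \emph{mixed} if it is long and some agreement set has a size $k$ with
$\theta\le k\le b-\theta$.
\end{definition}

We only ever examine $t$ blocks at a time. The first lemma bounds the number of
ways to do so.

\begin{lemma}\label{lem:count}
At most $4b^2m^4$ sets $U\subseteq\cB$ have $|U|\le t$.
\end{lemma}

\prf Suppose that the cover is long. Then $\binom bj\le m^2$ for $j<\theta$,
and $\binom b\theta\le b\binom b{\theta-1}\le bm^2$. So at most $2bm^2$ subsets
have size at most $\theta$, and each $U$ is a union of two of them. If the cover
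is short, let $j=\lfloor b/3\rfloor$. Then $m^2\ge\binom bj\ge3^j$, and
$2^b\le4\cdot8^j\le4m^4$. \eop

\subsubsection{Mixed Covers Shrink the Group}

Let $\cB$ be mixed, and take the least $k$ that witnesses this. Let
$\mathcal K$ be the set of agreement sets of size $k$, so that
$1\le|\mathcal K|\le m^2$. For $U\subseteq\cB$, let $c(U)$ be the number of
members of $\mathcal K$ that contain $U$. The following is the argument of
\citet{rw} that designs need many blocks.

\begin{lemma}\label{lem:design}
There are $U,U'\subseteq\cB$ with $|U|=|U'|\le t$ and $c(U)\ne c(U')$.
\end{lemma}

\prf Suppose not. For $|U|=u\le2\theta$, double counting gives
$c(U)=|\mathcal K|\binom ku/\binom bu$. This is $\alpha=|\mathcal K|/\binom bk$
times the number of all $k$-subsets of $\cB$ that contain $U$.

Let $M$ be the inclusion matrix of the $\theta$-subsets against $\mathcal K$.
Let $M_0$ be their inclusion matrix against all $k$-subsets. The entry of
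$MM^\top$ at $(T,T')$ is $c(T\cup T')$, so $MM^\top=\alpha M_0M_0^\top$. As
$\alpha>0$, Fact~\ref{fact:rank} shows that $M$ has rank
$\binom b\theta>m^2$. But $M$ has at most $m^2$ columns. \eop

We now record the function $c$ in a nest. Let $\mk(B)$ be the word with domain
$B$ and constant value $0$. Let $\numb(i)$ be the word with domain $V$ and
constant value $i$. For $|U|=t$, let $Y(U)=\{\numb(c(U))\}$. For $|U|<t$, let
\[
Y(U)=\{\numb(c(U))\}\cup
\bigl\{\{\mk(B),\,Y(U\cup\{B\})\}:B\in\cB\setminus U\bigr\}.
\]
Put $\profile(\cB)=Y(\emptyset)$. By Lemma~\ref{lem:count}, this nest has a DAG
with $m^4n^{O(1)}$ nodes and out-degree at most $n+1$, which can be built in
time $m^6n^{O(1)}$.

\begin{lemma}\label{lem:shrink}
Let $\mathcal M$ be a non-empty set of mixed covers, and let
$X=\{\profile(\cB):\cB\in\mathcal M\}$. Then
$|\can(\Lambda,X)|\le|\Lambda|/2$.
\end{lemma}

\prf Take $\cB\in\mathcal M$. By Lemma~\ref{lem:design} and the definition of a
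cover, some $g\in\Aut(\Lambda)$ fixes $\cB$ and has $c(gU)\ne c(U)$ for some $U$
with $|U|\le t$.

Suppose that $gX=X$. A profile determines its cover, through the marks in its
top-level pairs. Hence $g$ fixes $\profile(\cB)=Y(\emptyset)$. If
$gY(T)=Y(gT)$, $|T|<t$, and $B\notin T$, then comparing the pairs that contain
$\mk(gB)$ gives $gY(T\cup\{B\})=Y(gT\cup\{gB\})$. By induction, $gY(U)=Y(gU)$.
Each of these two sets has exactly one element that is a word, so
$c(U)=c(gU)$. This is a contradiction.

Thus $\Aut(\Lambda)\cap\Aut(X)$ is a proper subgroup of $\Aut(\Lambda)$, and the
claim follows from Lemma~\ref{lem:can}. \eop

\subsubsection{Other Covers Identify Words by Few Blocks}

\begin{lemma}\label{lem:exc}
If $\cB$ is not mixed, one can compute equivariantly from $\cB$ and $H$, in time
$m^2n^{O(1)}$, a set $\exc(e)\subseteq\cB$ for each $e\in H$, such that:
\begin{enumerate}
\item[(a)] $|\exc(e)|\le t$; and
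\item[(b)] if $|U|=t$, $\exc(e)\cup\exc(e')\subseteq U$, and $e$ and $e'$ agree
on all blocks of $U$, then $e=e'$.
\end{enumerate}
\end{lemma}

\prf If the cover is short, take $\exc(e)=\cB$. Suppose that it is long. Call two
words \emph{close} if they differ on fewer than $\theta$ blocks. Since the cover
is not mixed, any two words of $H$ that agree on at least $\theta$ blocks are
close. If $e$ and $e''$ are both close to $e'$, they agree on more than
$b-2\theta\ge\theta$ blocks. Closeness is therefore an equivalence relation on
$H$.

Let $K$ be the class of $e$. Let $\exc(e)$ be the set of blocks on which at most
half of the words in $K$ agree with $e$. Counting the pairs $(e',B)$ with
$e'\in K$ and $e'|_B\ne e|_B$ gives $|\exc(e)|\cdot|K|/2<\theta|K|$. This proves
(a).

In (b), the two words agree on at least $2\theta$ blocks, so they lie in the same
class. On a block outside $U$, each of them agrees with more than half of that
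class, so they agree with each other. The blocks cover $W$, and hence $e=e'$.
\eop

\subsection{The Nester}

Algorithm~\ref{alg:nest} shrinks the group until no mixed cover is left. It then
builds one nest for each member of the current collection, as described below.
All recursive calls use the final value of $\Lambda$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\textbf{Input:} $\Lambda$, $W$, $H$\;
\lIf{$|W|=1$}{\Return{$H$}}
$\Lambda\coloneqq\can(\Lambda,\mk(W))$\;
$\cS\coloneqq\splitter(\Lambda,W)$\;
\While{$\cS$ contains a mixed cover}{
  $\Lambda\coloneqq\can(\Lambda,\{\profile(\cB):\cB\in\cS\text{ is mixed}\})$\;
  $\cS\coloneqq\splitter(\Lambda,W)$\;
}
\Return{$\{\build(S):S\in\cS\}$}
\caption{The Nester}
\label{alg:nest}
\end{algorithm}

\paragraph{Building from an ordered partition}
Let $S=(W_1,\dots,W_k)$. We read the words one part at a time. For $p\in H$, let
$X_k(p)=p$. For $0\le i<k$ and $p\in H|_{W_1\cup\dots\cup W_i}$, let
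\[
X_i(p)=\nest\bigl(\Lambda,W_{i+1},H[p]|_{W_{i+1}}\bigr)
\bigl[y\mapsto X_{i+1}(p\cup y)\bigr].
\]
Then $\build(S)=X_0(\varepsilon)$, where $\varepsilon$ is the empty word.

\paragraph{Building from a cover}
Let $\cB$ be a cover that is not mixed. For $B\in\cB$, let $R_B$ be the set of
\emph{rare} restrictions, that is, those $y\in H|_B$ with $|H[y]|\le\sqrt m$. Let
$Z_0$ be the set of words of $H$ that have no rare restriction. The \emph{seeds}
are the sets $H[y]$ with $y$ rare, together with $Z_0$ if it is not empty.

Each word of $H$ lies in at least one seed and in at most $b$ seeds. Moreover,
every seed $Z$ satisfies
\begin{equation}\label{eq:seed}
\bigl|Z|_B\bigr|\le\sqrt m\qquad\text{for all }B\in\cB .
\end{equation}
For $Z=H[y]$, this holds because $|Z|\le\sqrt m$. For $Z_0$, it holds because
each restriction in $Z_0|_B$ is shared by more than $\sqrt m$ words of $H$.

Within a seed $Z$, we read $t$ blocks in every possible order, remembering only
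the set of blocks read and their values. For $U\subseteq\cB$ with $|U|\le t$, and
$p\in Z|_{\bigcup U}$, define $X_Z(U,p)$ as follows. If $|U|=t$, let
\[
X_Z(U,p)=\{e\in Z[p]:\exc(e)\subseteq U\}.
\]
If $|U|<t$, let $X_Z(U,p)$ be the set of the nests
\[
\nest\bigl(\Lambda,B,Z[p]|_B\bigr)\bigl[y\mapsto X_Z(U\cup\{B\},p\cup y)\bigr],
\qquad B\in\cB\setminus U.
\]
Finally, $\build(\cB)$ is the set that contains $X_{Z_0}(\emptyset,\varepsilon)$,
if $Z_0\ne\emptyset$, and the nests
\[
\nest(\Lambda,B,R_B)\bigl[y\mapsto X_{H[y]}(\emptyset,\varepsilon)\bigr],
\qquad B\in\cB,\ R_B\ne\emptyset.
\]

In both constructions, each nest $X_i(p)$ or $X_Z(U,p)$ is built once and then
shared. A substitution is carried out by handing the recursive call a pointer to
the replacement of each leaf, so no DAG is ever copied.

\subsubsection{Example}

Let $n$ be large, $W=V$, and $\Aut(\Lambda)=\Sym(V)$. The splitter returns the
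cover by single points, and $j=\lfloor\sqrt n\rfloor$ is used in both of the
following cases.

First let $H$ consist of all $j$-subsets of $V$. Two words differ on at most $2j$
points, and $\binom n{2j}\le m^2$. The cover is thus long but not mixed. All words
are close, and $\exc(e)$ consists of the points of $e$. The nester arranges $H$
without reducing the group, as it must, since $H$ is fully symmetric.

Now let $H$ consist of $2^j$ words with pairwise distances near $n/2$. The cover is
mixed. Its profile cannot be fully symmetric, so the group shrinks. Any symmetry
of $H$ also fixes the profile and survives this step.

\subsubsection{Theoretical Properties}

\begin{lemma}\label{lem:correct}
The nester terminates and is equivariant. It returns a DAG of out-degree at most
$q$ for a nest whose set of leaves is $H$.
\end{lemma}

\prf We use induction on $w$. If $w=1$, then $|H|\le2$ and the claim is clear. Let
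$w\ge2$.

After the first call to the canonizer, $\Aut(\Lambda)$ fixes $W$. This remains
true as $\Lambda$ shrinks, so Lemma~\ref{lem:split} always applies. By
Lemma~\ref{lem:shrink}, the loop runs at most $\log n!$ times. Every recursive
call has a non-empty set of words and a smaller non-empty window.

The procedures $\can$, $\splitter$, and $\exc$ are equivariant, and so are the
recursive calls. The numbers $\theta$, $t$, and $k$ do not change when a
permutation is applied to the input. Profiles, rare restrictions, and seeds are
defined from $H$ and the cover without any choice. Forming sets and substituting
leaves commute with permutations. Hence the nester is equivariant.

For an ordered partition, downward induction on $i$ gives $\leaves(X_i(p))=H[p]$.
For a cover, all leaves of $X_Z(\emptyset,\varepsilon)$ lie in $Z$. Conversely,
let $e\in Z$. By Lemma~\ref{lem:exc}(a), some $U$ of size $t$ contains $\exc(e)$.
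Reading the blocks of $U$ in any order, with the values of $e$, leads to
$X_Z(U,e|_{\bigcup U})$, which contains $e$. So the leaves of
$X_Z(\emptyset,\varepsilon)$ are exactly $Z$. The union of the seeds is $H$, and
hence $\leaves(\build(\cB))=H$.

A set $X_Z(U,p)$ with $|U|=t$ has at most one element, by Lemma~\ref{lem:exc}(b).
The other sets formed for a cover have at most $b+1\le q$ elements. The returned
set has at most $q$ elements. \eop

\begin{lemma}\label{lem:time}
The nester runs in time $m^{10}\qp(n)$.
\end{lemma}

\prf We first bound the work of one call, apart from its recursive calls. By
Lemmas~\ref{lem:cantime} and~\ref{lem:count}, each of the at most $\log n!$ rounds
of the loop takes time $m^6\qp(n)$. The arguments of the recursive calls are found
by sorting restrictions of words. This takes time $m\,n^{O(1)}$ per ordered
partition and $m^5n^{O(1)}$ per cover. So there is a bound $Q=\qp(n)$, the same for
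all calls, such that this work is at most $Qm^6$.

Choose an integer $L=O(\log^2n)$ with $2^L\ge2\max(qn,5n^5)$. We prove by induction
on $w$ that a call takes total time at most $Qm^{10}w^L$. For $w=1$ there is no
recursion. For $w\ge2$, it suffices to show that the recursive calls take time at
most
\begin{equation}\label{eq:budget}
Qm^{10}(w^L-1).
\end{equation}

Consider one part $W_i$ of an ordered partition. The calls with window $W_i$ receive
$\bigl|H|_{W_1\cup\dots\cup W_i}\bigr|\le m$ words in total. Together they take time
at most $Qm^{10}|W_i|^L$.

\emph{Kind (O).} There are at least two parts, so convexity gives
$\sum_i|W_i|^L\le(w-1)^L+1\le w^L-1$. This proves \eqref{eq:budget}.

\emph{Kind (P).} There are at most $qn$ parts in all, so the time is at most
$qn\cdot Qm^{10}(w/2)^L$.

\emph{Kind (C).} Fix one cover. The calls $\nest(\Lambda,B,R_B)$ number at most $b$,
and each has at most $m$ words. The seeds have total size at most $bm$. By
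Lemma~\ref{lem:count}, there are thus at most $bm\cdot4b^2m^4$ triples $(Z,U,p)$. Each
triple makes at most $b$ calls, and by \eqref{eq:seed} each of those has at most
$\sqrt m$ words. All windows have at most $w/2$ points. The time for this cover is
therefore at most
\[
\bigl(b\,m^{10}+4b^4m^5(\sqrt m)^{10}\bigr)\,Q\,(w/2)^L\le5n^4\cdot Qm^{10}(w/2)^L,
\]
and there are at most $n$ covers.

For kinds (P) and (C), the choice of $L$ bounds the time by $Qm^{10}w^L/2$, which
implies \eqref{eq:budget}. Finally, $w^L\le n^{O(\log^2n)}$. \eop

\begin{theorem}\label{thm:main}
Let $V$ have $n$ points, let $G\le\Sym(V)$ be given by generators, and let $H$ be a
set of $m\ge1$ subsets of $V$. A canonical image of $H$ under $G$, and generators of
$G\cap\Aut(H)$, can be computed deterministically in time
$m^{10}\cdot2^{O(\log^cn)}$, where $c$ is an absolute constant. In particular,
isomorphism of hypergraphs with $n$ vertices and $m$ edges can be decided within this
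time.
\end{theorem}

\prf Fix a bijection $\lambda_0\colon V\to[n]$ and let $X(H)=\nest(\lambda_0G,V,H)$.
Every $g\in G$ fixes $\lambda_0G$ and $V$. So Lemma~\ref{lem:correct} gives
$X(gH)=gX(H)$ and $\leaves(X(H))=H$. By Lemma~\ref{lem:time}, the DAG has
$N\le m^{10}\qp(n)$ nodes. Its out-degree is at most $q=n^{O(\log n)}$. Since
$\log N=n^{O(1)}$ and $\log(nq)=O(\log^2n)$, Theorem~\ref{thm:transfer} gives the stated
bound. To test isomorphism, take $G=\Sym(V)$ and compare the two canonical images. \eop

\begin{note}
The isomorphism test can also be based on the string isomorphism algorithm of
\citet{babai16} alone, at the price of squaring the running time. While processing the
two inputs, store every pair $(\Delta,x)$ submitted to Fact~\ref{fact:babai}, and use as
$x^*$ the first string stored with $\Delta$ that lies in the orbit of $x$. These answers
agree with some canonical image function, which is all that the proofs require.
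\end{note}

\subsection{Policies and Partial Policies}

A \emph{partial state} is a partial truth valuation of the facts. A \emph{partial
policy} maps partial states to actions. The compressor of \citet{mp26} returns such
policies.

\begin{corollary}
Let $G$ be a group of structural symmetries of $\Pi$, given by generators. A canonical
image under $G$, and the stabilizer in $G$, can be computed in time $m^{10}\qp(|\Pi|)$
for a set of $m\ge1$ states, for a pair of sets with $m$ states in total, and for a
policy or partial policy with $m$ mappings.
\end{corollary}

\prf Let $V=(\facts\times\{\mathrm{True},\mathrm{False}\})\sqcup\actions\sqcup\{\star\}$,
where $G$ fixes $\star$. Encode a state or partial state by its fact--value pairs. Add
the action for a mapping, and add $\star$ for a member of the second set of a pair. Each
encoding is injective and commutes with $G$, so Theorem~\ref{thm:main} applies. \eop

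\section{Conclusion and Future Work}
\label{sec:end}

We showed that canonical forms extend from single states to sets of states, with a
running time that is polynomial in the size of the set and still quasi-polynomial in the
number of facts. The same algorithm decides hypergraph isomorphism within the bound that
Babai asked for. For the policies of AND$^*$, under symmetries that fix the initial state,
the dependence on the size is linear, and symmetric pruning keeps the guarantees of
domain-escape pruning.

\citet{mp26} suggest searching directly over domain sets and using partial states during
the search. Our results provide exact detection of symmetric duplicates for both kinds of
search node. They also apply outside planning. For example, listing the codewords gives
canonical forms for binary linear codes of length $n$ and dimension $k$ in time
$2^{10k}\qp(n)$.

We did not optimize the exponent $10$, and we do not know whether near-linear dependence
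on $m$ is possible for arbitrary sets. On the practical side, the canonizer stays correct
with any routine that returns canonical images and stabilizers of strings. An
implementation based on the methods of \citet{jefferson} would show how much symmetric
domain-escape pruning saves on the FOND benchmarks.

\appendix
\section{Glossary of Symbols and Functions}

\begin{description}
\item[$\qp(n)$] A bound $2^{O(\log^cn)}$, with $c$ an absolute constant.
\item[$H|_B$] The restrictions to $B$ of the words in $H$.
\item[{$H[p]$}] The words of $H$ that extend $p$.
\item[$\leaves(X)$] The words that occur in the nest $X$.
\item[$\Lambda$] A labeling coset $\Gamma\lambda$, with
$\Aut(\Lambda)=\lambda^{-1}\Gamma\lambda$.
\item[$\can(\Lambda,X)$] The labelings in $\Lambda$ that put $X$ in canonical form.
\item[$\splitter(\Lambda,W)$] A collection of ordered partitions or covers of $W$.
\item[$q$] The bound $n^{O(\log n)}$ on the out-degree of the nester's output.
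\item[$\theta$, $t$] The agreement threshold of a long cover, and the number of blocks
examined together.
\item[$\profile(\cB)$] The nest that records the agreement counts of a mixed cover.
\item[$\exc(e)$] The blocks that must be read before the word $e$ is placed in the nest.
\end{description}

\end{document}
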